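# Additive results for the Equitable Coloring Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which equitable colorings a graph must have once some others are known to exist. We show that equitable colorings can be added. For instance, equitable colorings with $k$ and $k+1$ colors yield one with $m$ colors for every $m\ge k(k-1)$, and this is sharp. This leads to a Frobenius problem for large graphs. We solve it exactly for two generators, and in general up to an absolute constant factor and an additive term. With many generators, its answer is typically much smaller than the classical Frobenius number. As a by-product, we show that not every numerical semigroup is representable in the sense of László and Némethi.

## 1 Introduction and preliminary results

The *Equitable Coloring Problem*, which goes back to Meyer [14], asks for colorings whose classes are as equal in size as possible. Let $G=(V,E)$ have $n$ vertices. A *$k$-eqcol* of $G$ is a partition of $V$ into $k$ stable sets, each of size $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$. Empty classes are allowed when $k>n$.

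Méndez-Díaz, Nasini and Severín [13] introduced the set $\mathscr A(G)$ of those $k\ge1$ for which $G$ has no $k$-eqcol. It need not be an interval, and it governs their polytope $\mathcal{ECP}$, whose dimension is $n^2-|\mathscr A(G)|-2$.

Earlier results on $\mathscr A(G)$ depend on the structure of $G$. Its elements are at most the maximum degree [7]. It is an interval for interval graphs [5], and its largest element is known for complete multipartite graphs [17]. As far as we know, nobody has asked what laws it obeys in *every* graph. For $b$-colorings, the analogous sets obey essentially none [4].

Given a finite set $K$ of integers greater than $1$, a *$K$-graph* is a graph with a $k$-eqcol for each $k\in K$. We say that $K$ *forces* $m$ if every sufficiently large $K$-graph has an $m$-eqcol. Our question is which numbers $K$ forces. When $\gcd K=1$, we write $f(K)$ for the largest number that it does not force.

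A *numerical semigroup* is a cofinite subset of $\mathbb Z_{\ge0}$ that contains $0$ and is closed under addition. The missing numbers are its *gaps*. Let $\langle K\rangle$ be the set of nonnegative integer combinations of $K$. When $\gcd K=1$, its largest gap is the *Frobenius number* $F(K)$; see [15].

Section 2 proves addition laws, and shows that a coprime pair forces exactly the semigroup it generates. Section 3 contains the main result, Proposition 7, which estimates $f(K)$ for all $K$ by means of modulo orientations. Section 4 deduces that addition is not the only law: for a typical set of $r$ generators, $F(K)/f(K)$ is at least a constant times $r$.

Our basic tool uses the coefficients of the $S$-color inequalities of [13]. Any $d$ classes of a $k$-eqcol contain at most
$$B_k(d)=d\lfloor n/k\rfloor+\min\{d,\;n-k\lfloor n/k\rfloor\}$$
vertices, and
$$dn/k\le B_k(d)\le dn/k+k.\tag{1}$$
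Let $\mathcal X$ be a family of stable sets covering $V$, with repetitions allowed. For $I\subseteq\mathcal X$, let $D(I)$ be the set of vertices lying in no member of $\mathcal X\setminus I$. The next lemma is a standard matching argument; see [9] for related flow models.

**Lemma 1.** *Let $c:\mathcal X\to\mathbb Z_{\ge0}$ have total $m\ge1$, and write $c(I)=\sum_{X\in I}c(X)$. If $|D(I)|\le B_m(c(I))$ for all $I\subseteq\mathcal X$, then $G$ has an $m$-eqcol. In particular, $|D(I)|\le n\,c(I)/m$ for all $I$ suffices.*

*Proof.* Write $n=qm+h$ with $0\le h<m$. Give each $X\in\mathcal X$ its own $c(X)$ colors. Give each color $q$ ordinary seats and one special seat. A vertex may take any seat belonging to a set that contains it. Add $m-h$ dummies, which may take any special seat. Then vertices and dummies together are as many as the seats.

Let $U\subseteq V$, and let $I$ consist of the sets meeting $U$. Since $U\subseteq D(I)$, we have $|U|\le qc(I)+\min\{c(I),h\}$. The set $U$ can reach $(q+1)c(I)\ge|U|$ seats. Together with at least one dummy, it can reach $qc(I)+m\ge|U|+m-h$ seats. Hall's theorem gives a perfect matching, in which each color receives $q$ or $q+1$ vertices of one stable set. ∎

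## 2 The set $\mathscr A(G)$

Throughout, $\kappa=\max K$ and $\sigma=\sum_{k\in K}k$. In a $K$-graph we fix one $k$-eqcol for each $k\in K$ and, unless stated otherwise, $\mathcal X$ is the family of their $\sigma$ classes. If $I\subseteq\mathcal X$ contains $d_k$ classes of the $k$-eqcol, put $\theta(I)=\min_k d_k/k$. By (1),
$$|D(I)|\le\min_k B_k(d_k)\le n\theta(I)+\kappa.\tag{2}$$

Splitting each class of a $k$-eqcol into $c$ nearly equal parts gives a $ck$-eqcol, because $\lceil (p+1)/c\rceil=\lfloor p/c\rfloor+1$ for every integer $p$. Different colorings can also be combined.

**Proposition 2.** *Let $G$ be a $K$-graph and $m=\sum_{k\in K}c_kk$ with integers $c_k\ge1$. Then $G$ has an $m$-eqcol in each of these cases:*

*(i) every $k\in K$ divides $n$;*

*(ii) $\gcd K=1$ and $n\ge m\kappa^2$.*

*Proof.* Apply Lemma 1 with weight $c_k$ on each class of the $k$-eqcol. For $I\subseteq\mathcal X$ and $\theta=\theta(I)$,
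$$c(I)=m\theta+\sum_k c_k(d_k-k\theta),$$
and every term is nonnegative. In case (i), $|D(I)|\le n\theta\le nc(I)/m$.

In case (ii), suppose first that $d_k=k\theta$ for all $k$. Then $\theta$ is an integer, so $I$ is empty or equals $\mathcal X$, and the condition is trivial. Otherwise some $d_k-k\theta$ is at least $1/\kappa$. Then $nc(I)/m\ge n\theta+\kappa$, and (2) applies. ∎

By (i), **a set that equals $\mathscr A(G)$ for graphs of every large order is the gap set of a numerical semigroup**. Indeed, if $a$ and $b$ lie outside it, an order divisible by $ab$ shows that $a+b$ does too.

Some hypothesis on $n$ is needed in (ii): the graph $K_{15,9}$ has a $5$-eqcol and a $7$-eqcol, but no $12$-eqcol. For consecutive numbers no hypothesis is needed.

**Proposition 3.** *Let $K=\{a,a+1,\dots,b\}$ with $a<b$. Every $K$-graph has an $m$-eqcol for every positive $m\in\langle K\rangle$.*

*Proof.* By balancing the summands, write $m=xk+y(k+1)$ with $a\le k<b$ and $x,y\ge0$. Let $\mathcal X$ consist of the classes of the $k$-eqcol, with weight $x$, and those of the $(k+1)$-eqcol, with weight $y$. Put $z=x+y$, $q=\lfloor n/m\rfloor$ and $Q=q+1$. Thus
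$$m=zk+y=z(k+1)-x,\qquad qm\le n\le Qm.$$

For any integer $p$, the classes of an $l$-eqcol either all have size at most $p$ or all have size at least $p$. Hence, for $h\ge0$, any $d$ classes contain at most $pd+h$ vertices if $n\le pl+h$, and at least $pd-h$ vertices if $n\ge pl-h$.

Let $J$ consist of $i$ classes of the first coloring and $j$ of the second, so that $c(J)=xi+yj$.

- If $j\le i$, the second coloring gives $|D(J)|\le Qzj\le Qc(J)$, and the first gives $|\bigcup J|\ge qzi\ge qc(J)$.
- If $j>i$, the first coloring gives $|D(J)|\le Q(zi+y)\le Qc(J)$, and the second gives $|\bigcup J|\ge q(zj-x)\ge qc(J)$.

Taking $J=I$ gives $|D(I)|\le(q+1)c(I)$. Taking $J=\mathcal X\setminus I$ gives $|D(I)|\le n-q(m-c(I))$. The smaller of these two bounds is $B_m(c(I))$, so Lemma 1 applies. ∎

For example, a graph with a $2$-eqcol and a $3$-eqcol has an $m$-eqcol for all $m\ge2$.

We now construct graphs with prescribed gaps. Let $\theta=(\theta_1,\dots,\theta_t)$, with $t\ge2$, have positive entries and $\varepsilon(\theta):=1-\sum_i\theta_i>0$. Writing $\delta(x)=\lceil x\rceil-x$, define
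$$S(\theta)=\Big\{m\ge0:\sum_i\lceil m\theta_i\rceil\le m\Big\}=\Big\{m\ge0:\sum_i\delta(m\theta_i)\le m\,\varepsilon(\theta)\Big\}.\tag{3}$$
This numerical semigroup contains every $m\ge t/\varepsilon(\theta)$. Such semigroups occur in singularity theory [11]. Let $G_n(\theta)$ be the complete multipartite graph with parts $V_i$ of size $\lfloor n\theta_i\rfloor$, padded to order $n$ with a set $C$ of isolated vertices.

**Proposition 4.** *For all large $n$, $\mathscr A(G_n(\theta))$ is the gap set of $S(\theta)$.*

*Proof.* Let $0<m\in S(\theta)$. Give the stable sets $V_i\cup C$ integer weights $c_i\ge m\theta_i$ with total $m$. For a proper subfamily $I$, we have $|D(I)|=\sum_{i\in I}|V_i|\le nc(I)/m$. So Lemma 1 gives an $m$-eqcol, for every $n$.

Now let $m$ be one of the finitely many gaps. An $m$-eqcol uses at least $|V_i|/\lceil n/m\rceil$ colors on $V_i$, and hence at least $\lceil m\theta_i\rceil$ when $n$ is large. Different parts use different colors, which contradicts $m\notin S(\theta)$. ∎

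**Proposition 5.** *(i) If $K$ is a coprime pair, or an interval with at least two elements, then $K$ forces exactly the positive elements of $\langle K\rangle$. In particular, $f(\{a,b\})=ab-a-b$ for coprime $a,b$.*

*(ii) If $\gcd K>1$, then $K$ forces exactly the multiples of its elements.*

*Proof.* (i) These numbers are forced, by splitting and by Propositions 2 and 3. By Proposition 4, it remains to write $\langle K\rangle$ as $S(\theta)$. Such descriptions are known (see [2, §3.2] for pairs), and we verify them.

For a coprime pair $\{a,b\}$, choose $0<i<a$ and $0<j<b$ with $ja-ib=1$, and let $\theta=(i/a,\,1-j/b)$. Then $m\in S(\theta)$ exactly when $[mi/a,\,mj/b]$ contains an integer $z$. In that case $m=(mj-zb)a+(za-mi)b\in\langle a,b\rangle$. Conversely, for $m=xa+yb$ take $z=xi+yj$.

For the interval from $a$ to $b$, let $\theta=(1/b,\,1-1/a)$. Then $m\in S(\theta)$ exactly when $za\le m\le zb$ for some integer $z$, that is, when $m\in\langle K\rangle$.

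(ii) Let $d=\gcd K$ and $\Pi=\prod_{k\in K}k$. Suppose no element of $K$ divides $m$. Put $n=Qm$, with $Q$ arbitrarily large and chosen as follows.

- If $d\nmid m$, take $Q\equiv0\pmod\Pi$ and $n_1=n/d$.
- If $d\mid m$, take $Q\equiv1\pmod\Pi$ and $n_1=n/d+1$.

In both cases $Q\nmid n_1$, so $K_{n_1,n-n_1}$ has no $m$-eqcol. It is a $K$-graph provided that, for each $k\in K$, some $k/d$ parts of an equitable $k$-partition of $n$ sum to $n_1$. This is clear in the first case. In the second, $k\nmid n$, so these sums are not all equal. They fill an interval of integers, and their average is the integer $n/d$. Hence $n/d+1$ occurs. ∎

The semigroup $\langle k,k+1\rangle$ has $\binom k2$ gaps, all below $k(k-1)$. So a graph as in [13] with a $k$-eqcol and a $(k+1)$-eqcol satisfies
$$\dim\mathcal{ECP}\ge n^2-\tbinom k2-2,$$
and equality is attained for every large $n$.

## 3 The number $f(K)$

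From now on, $\gcd K=1$. Call a positive vector $\theta=(\theta_1,\dots,\theta_t)$, with $t\ge2$, *admissible* if $\sum_i\lceil k\theta_i\rceil\le k$ for all $k\in K$. Then $\varepsilon(\theta)>0$, since otherwise all $k\theta_i$, and hence all $\theta_i$, would be integers. Define
$$\rho(K)=\max\Big\{\frac{t-1}{\varepsilon(\theta)}:\ \theta\text{ admissible}\Big\}.$$
This is a maximum over finitely many candidates: $t\le\min K$, and each $\theta_i$ may be raised to $\min_k\lceil k\theta_i\rceil/k$.

We use two known theorems. The second refines the solution of the weak $3$-flow conjecture [16, 12].

**(A)** (Frank, Király and Kriesell [6].) Let $\lambda$ be a positive integer. Suppose that, for every partition of the nodes of a hypergraph into $g$ nonempty groups, at least $\lambda(g-1)$ hyperedges meet two or more groups. Then one can select distinct hyperedges, and shrink each to a pair of its nodes, so as to obtain $\lambda$ edge-disjoint spanning trees. Parallel hyperedges are allowed.

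**(B)** (Hasanvand [8].) Let $n\ge3$, and let a loopless multigraph $\Gamma$ have $2n-2$ edge-disjoint spanning trees. If $p:V(\Gamma)\to\mathbb Z_n$ satisfies $\sum_Xp(X)\equiv|E(\Gamma)|\pmod n$, then $\Gamma$ has an orientation whose out-degrees are congruent to $p$ modulo $n$.

They give a way to build equitable colorings that does not rely on addition.

**Proposition 6.** *Let $n\ge3$, and let $\mathcal X$ be any family of stable sets covering $V$. Suppose that, for every partition of $\mathcal X$ into $g$ nonempty groups, at least $2(g-1)n/m$ vertices are covered by two or more groups. Then $G$ has an $m$-eqcol.*

*Proof.* Form a hypergraph with node set $\mathcal X$ and, for each $v\in V$, $m$ copies of the hyperedge $\{X:v\in X\}$. By (A) with $\lambda=2n$, some hyperedges shrink to a multigraph $\Gamma$ with $2n$ edge-disjoint spanning trees.

Assign each unselected hyperedge to any one of its nodes. Let $p(X)$ be minus the number assigned to $X$. There are $nm$ hyperedges in all, so $\sum_Xp(X)\equiv|E(\Gamma)|\pmod n$. Orient $\Gamma$ by (B), and assign each selected hyperedge to the tail of its edge.

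Now each $X$ has received $n\,c(X)$ hyperedges, where the $c(X)$ are nonnegative integers with total $m$. All $m$ copies belonging to a vertex of $D(I)$ were assigned within $I$. Hence $m|D(I)|\le nc(I)$, and Lemma 1 applies. ∎

Our main result says that the graphs $G_n(\theta)$ are nearly extremal among all $K$-graphs.

**Proposition 7.** *For every $K$ with $\gcd K=1$,*
$$\frac{\rho(K)}6-3\;\le\;f(K)\;\le\;2\rho(K)+2\sigma.$$
*Moreover, $\mathscr A(G)\subseteq\{1,\dots,f(K)\}$ for all but finitely many $K$-graphs $G$.*

*Proof. Upper bound.* Write $\rho=\rho(K)$ and $R=\rho+\sigma$. Partition the $\sigma$ classes of a $K$-graph into nonempty groups $I_1,\dots,I_g$, with $g\ge2$. Put $\theta_i=\theta(I_i)$ and $\varepsilon=1-\sum_i\theta_i$. Group $I_i$ has at least $\lceil k\theta_i\rceil$ classes of the $k$-eqcol. So $\sum_i\lceil k\theta_i\rceil\le k$ for all $k\in K$, and $\varepsilon\ge0$.

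Suppose that $t$ of the $\theta_i$ are positive. Then $t-1\le\rho\varepsilon$, by the definition of $\rho$ if $t\ge2$, and trivially otherwise. These $t$ groups contain at least $k(1-\varepsilon)$ classes of each $k$-eqcol. The other groups therefore contain at most $\sigma\varepsilon$ classes in total, so $g-t\le\sigma\varepsilon$. Thus $g-1\le R\varepsilon$.

By (2), the number of vertices covered by two or more groups is
$$n-\sum_i|D(I_i)|\;\ge\;n\varepsilon-g\kappa\;\ge\;(g-1)\Big(\frac nR-2\kappa\Big).$$
Once $n$ is large in terms of $K$, we have $n/R-2\kappa\ge2n/(\lfloor2R\rfloor+1)$. Proposition 6 then gives an $m$-eqcol for all $m>2R$ simultaneously. This proves the upper bound. It also proves the last assertion, since only finitely many $m$ lie between $f(K)$ and $2R$.

*Lower bound.* We first show that, for every integer $M\ge1$ and every $0<x\le1/2$,
$$\sum_{m=M}^{2M-1}\delta(mx)\ge\frac{M-1}4.\tag{4}$$
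If $x<1/(2M)$, then $\delta(mx)=1-mx$ throughout, and the sum exceeds $(M+1)/4$.

Otherwise, divide the range of $m$ into maximal runs on which $\lceil mx\rceil$ is constant. Within a run, the values $\delta(mx)$ are nonnegative and decrease in steps of $x$. Each run after the first starts at a value of at least $1-x$, so its mean is at least $(1-x)/2$. If the first run has length $\ell$, the sum is at least
$$\frac{(M-\ell)(1-x)}2+\frac{x\ell(\ell-1)}2=\frac{M(1-x)}2-\frac{\ell(1-x\ell)}2\ge\frac{M(1-x)}2-\frac1{8x}.$$
The last expression is concave in $x$, and equals $(M-1)/4$ at both $x=1/(2M)$ and $x=1/2$. This proves (4).

Let $\theta=(\theta_1,\dots,\theta_t)$ attain $\rho$, and write $f=f(K)$. By Proposition 4, every forced number lies in $S(\theta)$. Since $1\notin S(\theta)$, we have $f\ge1$. Put $M=f+1$ and sum the second inequality in (3) over $M\le m<2M$. At most one $\theta_i$ exceeds $1/2$, so (4) gives
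$$(t-1)\frac{M-1}4\le\varepsilon(\theta)\frac{M(3M-1)}2.$$
Hence $\rho\le6f+10+4/f\le6f+14$. ∎

## 4 Comparison with the Frobenius number

In this section we measure $f(K)$ against $F(K)$. The same estimates answer a question from singularity theory. A numerical semigroup is *representable* [11, 2] if it has the form
$$\Big\{m\ge0:\sum_i\lceil m\theta_i\rceil\le b_0m\Big\}$$
for a positive integer $b_0$ and finitely many rationals $\theta_i\in(0,1)$ with $\sum_i\theta_i<b_0$. These are the semigroups of weighted homogeneous surface singularities with rational homology sphere links. Whether all numerical semigroups are representable is a question going back to [11], and [3] calls it the main problem of that subject.

A *certificate of weight $W$* for $K$ consists of numbers $w_k\ge0$ such that $\sum_kw_kk=W$ and
$$\sum_{k\in K}w_k\,\delta(kx)\ge1\qquad\text{for all }0<x\le1-1/\kappa.\tag{5}$$

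**Lemma 8.** *If $K$ has a certificate of weight $W$, then $f(K)\le2W+2\sigma$. Moreover, every representable semigroup containing $K$ contains all integers $m\ge W$.*

*Proof.* The entries of an admissible $\theta$ are at most $1-1/\kappa$. By (5) and (3), $t\le\sum_kw_k\sum_i\delta(k\theta_i)\le W\varepsilon(\theta)$. So $\rho(K)\le W$, and Proposition 7 gives the first claim.

For $m\ge W$ and $0<x<1$ we have
$$\delta(mx)\le\frac mW\sum_kw_k\,\delta(kx).$$
For $x\le1-1/\kappa$ this follows from (5). For larger $x$ we have $\delta(kx)=k(1-x)$, so the right side is $m(1-x)\ge\delta(mx)$.

A representable semigroup is defined by the condition $\sum_i\delta(m\theta_i)\le m\varepsilon$, where $\varepsilon=b_0-\sum_i\theta_i$. If this holds for every $k\in K$, then for $m\ge W$ we get $\sum_i\delta(m\theta_i)\le\frac mW\sum_kw_kk\varepsilon=m\varepsilon$. ∎

We begin with an explicit family.

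**Proposition 9.** *Let $s\ge3$ be odd, $N=s^s$, and $T_s=\{N\}\cup\{N\pm s^i:0\le i<s\}$. Then*
$$f(T_s)\le(12s+2)N,\qquad F(T_s)\ge\frac{s(s-2)N-1}2.$$
*For $s\ge27$, the gap set of $\langle T_s\rangle$ equals $\mathscr A(G)$ for at most finitely many graphs $G$. For $s\ge11$, the semigroup $\langle T_s\rangle$ is not representable.*

*Proof.* Put $w_N=2s$ and $w_k=1$ for the other generators, so that $W=4sN$. To check (5), let $\alpha=\delta(Nx)$. We may assume $\alpha<1/(2s)$.

Put $\beta=\min\{x,1-x\}$. Since $Nx\ge1-\alpha$ and $1-x\ge1/\kappa>1/(2N)$, we have $N\beta\ge1/2$. Take the least $i\ge0$ for which $y=s^i\beta\ge1/(2s)$. Then $i<s$ and $\alpha<y\le1/2$. The two values $\delta((N\pm s^i)x)$ are therefore $\alpha+y$ and $1+\alpha-y$, in some order, and their sum is at least $1$. This proves (5). Since $\sigma=(2s+1)N$, Lemma 8 gives the bound on $f(T_s)$.

Next, suppose that $m_s=(s(s-2)N-1)/2$ is a sum of $z$ generators. Reducing modulo $N$ gives integers $d_i$ with
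$$\frac{N-1}2\equiv\sum_{i<s}d_is^i\pmod N,\qquad\sum_i|d_i|\le z.$$
Process $i=0,\dots,s-1$ in order. While $|d_i|>s/2$, replace $d_i$ by $d_i\mp s$, according to its sign, and carry $\pm1$ to $d_{i+1}$. Discard any carry from the last position. These steps preserve the congruence and never increase $\sum_i|d_i|$.

At the end $|d_i|\le(s-1)/2$ for all $i$, so $|\sum_id_is^i|\le(N-1)/2$. The congruence then forces every $d_i$ to equal $(s-1)/2$. Hence $z\ge s(s-1)/2$, and
$$m_s\ge z(N-N/s)\ge(s-1)^2N/2>m_s.$$
This contradiction shows that $m_s$ is a gap.

Finally, $m_s>(12s+2)N$ for $s\ge27$, and $m_s\ge W$ for $s\ge11$. Proposition 7 and Lemma 8 give the last two assertions. ∎

This behavior is the usual one.

**Proposition 10.** *Fix $r\ge3$, let $N$ be large, and consider the $r$-element sets $K\subseteq\{N+1,\dots,2N\}$ with $\gcd K=1$.*

*(i) All of them satisfy $\rho(K)/7\le f(K)\le3\rho(K)$ and $f(K)\ge N^{r/(r-1)}/13$.*

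*(ii) All but a fraction $2^{-r}$ of them have a certificate of weight at most $2000N^{r/(r-1)}$, and so satisfy $f(K)\le4001N^{r/(r-1)}$.*

*Proof.* Write $K=\{k_1,\dots,k_r\}$ and $P=N^{1/(r-1)}$.

(i) Let $H=\lfloor P\rfloor\ge3$. Since $k_1>H^{r-1}$, Dirichlet's box principle gives an integer $0<u<k_1$ such that every $uk_i/k_1$ is within $1/H$ of an integer. Put $x=u/k_1$ and $\eta=1/(NH)$. For each $k\in K$, the interval $[x-\eta,x+\eta]\subset(0,1)$ contains a fraction with denominator $k$. Hence $(x-\eta,\,1-x-\eta)$ is admissible, and $\rho(K)\ge NH/2$. Since $\sigma\le2rN=o(NH)$, both claims follow from Proposition 7.

(ii) Let $\gamma=1/1000$, and try $w_k=P/(\gamma r)$ for all $k$. The weight is at most $2000NP$. If (5) fails at $x$, it also fails at $\min_k\lceil kx\rceil/k$. Write this number as $u/v$ in lowest terms, with $0<u<v\le2N$. The nonnegative integers $y_i=v\,\delta(k_iu/v)$ then satisfy
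$$y_j=0\text{ for some }j,\qquad0<\sum_iy_i<Y:=\gamma rv/P,\tag{6}$$
where the sum is positive because $\gcd K=1$.

Condition (6) requires $v>P/(\gamma r)$. The number of vectors satisfying it is at most
$$r\binom{\lfloor Y\rfloor+r-1}{r-1}\le r\,e^{r-1}(1+2\gamma v/P)^{r-1}.$$
Choose the $k_i$ independently and uniformly. For fixed $u/v$, each vector $y$ has probability at most $(1/v+1/N)^r\le(3/v)^r$. Summing over $u$ and $v$, the probability that (6) ever holds is at most
$$3r(6e)^{r-1}\sum_{P/(\gamma r)<v\le2N}\Big(v^{1-r}+\frac{(2\gamma)^{r-1}}N\Big)\le\frac{6r}{30^{r-1}}+o(1).$$
The $k_i$ are distinct and have greatest common divisor $1$ with probability tending to $1/\zeta(r)>1/2$. Since $12r/30^{r-1}<2^{-r}$, the claim follows. ∎

On the other hand, $F(K)\ge\big((r-1)!\,k_1\cdots k_r\big)^{1/(r-1)}-\sigma$ always holds [10, 1]. So, once $r$ exceeds an absolute constant, the typical semigroup $\langle K\rangle$ in Proposition 10 is not representable, and its gap set equals $\mathscr A(G)$ for at most finitely many graphs. The following table collects the comparisons.

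| $K$ | $F(K)$ | $f(K)$ |
|---|---|---|
| coprime $\{a,b\}$ | $ab-a-b$ | equal to $F(K)$ |
| $\{a,\dots,b\}$ | $a\lceil\frac{a-1}{b-a}\rceil-1$ | equal to $F(K)$ |
| $T_s$ | at least $(s(s-2)N-1)/2$ | at most $(12s+2)N$ |
| typical $r$-set in $(N,2N]$ | at least $(\frac{r-1}e-o(1))N^{r/(r-1)}$ | $\Theta(N^{r/(r-1)})$, with constants independent of $r$ |

As the table shows, addition explains every forced coloring for coprime pairs and for intervals, but not in general. We do not know whether the term $2\sigma$ can be removed from Proposition 7, nor exactly which numerical semigroups have gap sets of the form $\mathscr A(G)$.

## References

1. I. Aliev, P. M. Gruber, *An optimal lower bound for the Frobenius problem*, J. Number Theory 123 (2007).
2. Zs. Baja, T. László, *Flat semigroups and weighted homogeneous surface singularities*, Algebr. Geom. Topol. 26 (2026); arXiv:2302.14675.
3. Zs. Baja, T. László, Zs. Nagy, *Representability of systems of proportionally modular numerical semigroups*, arXiv:2607.13619.
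4. D. Barth, J. Cohen, T. Faik, *On the b-continuity property of graphs*, Discrete Appl. Math. 155 (2007).
5. B.-L. Chen, K.-W. Lih, J.-H. Yan, *Equitable coloring of interval graphs and products of graphs*, arXiv:0903.1396.
6. A. Frank, T. Király, M. Kriesell, *On decomposing a hypergraph into $k$ connected sub-hypergraphs*, Discrete Appl. Math. 131 (2003).
7. A. Hajnal, E. Szemerédi, *Proof of a conjecture of P. Erdős*, in Combinatorial Theory and its Applications II, North-Holland, 1970.
8. M. Hasanvand, *Modulo orientations with bounded out-degrees and modulo factors with bounded degrees*, arXiv:1702.07039.
9. A. Koster, R. Scheidweiler, M. Tieves, *A flow based pruning scheme for enumerative equitable coloring algorithms*, arXiv:1607.08754.
10. H. G. Killingbergtrø, *Betjening av figur i Frobenius' problem*, Normat 48 (2000).
11. T. László, A. Némethi, *On the geometry of strongly flat semigroups and their generalizations*, arXiv:1809.06328.
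12. L. M. Lovász, C. Thomassen, Y. Wu, C.-Q. Zhang, *Nowhere-zero 3-flows and modulo $k$-orientations*, J. Combin. Theory Ser. B 103 (2013).
13. I. Méndez-Díaz, G. Nasini, D. Severín, *Polyhedral results for the Equitable Coloring Problem*, Electron. Notes Discrete Math. 37 (2011). Extended version: arXiv:1106.3348.
14. W. Meyer, *Equitable coloring*, Amer. Math. Monthly 80 (1973).
15. J. L. Ramírez Alfonsín, *The Diophantine Frobenius Problem*, Oxford University Press, 2005.
16. C. Thomassen, *The weak 3-flow conjecture and the weak circular flow conjecture*, J. Combin. Theory Ser. B 102 (2012).
17. Z. Yan, W. Wang, *Equitable chromatic threshold of complete multipartite graphs*, arXiv:1207.3578.
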